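\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Descent Methods for Multiobjective Optimization Problems with Degenerate Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gebken, Peitz and Dellnitz gave a descent method for equality and inequality constrained multiobjective problems whose accumulation points satisfy a relaxed form of Pareto criticality, provided that the data are $C^2$ and the active constraint gradients are linearly independent. We present two descent methods for $C^1$ data. For both, every accumulation point at which Abadie's constraint qualification holds is exactly Pareto critical. No weaker qualification suffices for all numbers of objectives. The first method uses convex quadratic programs and approximate projections. The second uses exact projections and works on any closed set: all its accumulation points satisfy a linearized Mordukhovich condition, and those with a convex tangent cone are Bouligand critical. We prove complexity bounds for both methods. We also show that, unlike for one objective, leaving a point that is not Bouligand critical can take exponentially many projections when there are two objectives and the tangent cone is not convex.
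\end{abstract}

\section{Introduction}
A design that serves several purposes is rarely best for all of them. One therefore looks for \emph{Pareto optimal} designs, in which no criterion can be improved without sacrificing another. In a \emph{multiobjective optimization problem} (MOP), the criteria are functions $F_1,\dots,F_m$ on a feasible set $\cN\subseteq\R^n$. A descent method produces feasible points, each better than the previous one in every objective, and the basic question is which optimality condition holds at their accumulation points.

Fliege and Svaiter \cite{FS00} answered this question for steepest descent without constraints and also treated inequalities. Bento, Ferreira and Oliveira \cite{BFO12} treated manifolds. Gebken, Peitz and Dellnitz \cite{GPD17} combined the two approaches through active set strategies. They assume the linear independence constraint qualification (LICQ) and obtain a necessary condition that depends on a tolerance and is weaker than Pareto criticality. Other approaches to nonlinear constraints include SQP methods \cite{FV16,AP18} and filter methods \cite{BP22}. In \cite{AP18,BP22}, the Karush--Kuhn--Tucker (KKT) conditions are reached under the Mangasarian--Fromovitz constraint qualification (MFCQ).

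Weaker assumptions have come from sequential optimality conditions and augmented Lagrangian methods. They include cone continuity \cite{AMRS16}, quasinormality \cite{AFSS19} and the local error bound \cite{AHPS}; see \cite{GJN16,CFSS24} for multiobjective results. Each of these conditions is strictly stronger than \emph{Abadie's constraint qualification} (ACQ), which asks only that the linearized cone equal the tangent cone. The weakest qualifications under which Pareto optima are KKT points were determined in \cite{HR20,SV22}. These are statements about optima, and we know of no multiobjective method with convex subproblems that has been shown to reach KKT points under ACQ alone.

For a single objective, constraint qualifications can be avoided if one can project onto $\cN$. Olikier and Waldspurger \cite{OW24} proved that projected gradient descent on any closed set accumulates at Bouligand stationary points; see \cite{LS26} for later work. For several objectives and a sparsity constraint, Lapucci and Mansueto \cite{LM23} obtain a result of this kind by globally solving a min-max problem over the nonconvex feasible set in each step.

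The goal of this article is to determine how far the regularity assumptions of \cite{GPD17} can be removed when only convex subproblems and projections are available. We obtain three results.
\begin{itemize}
\item A method based on quadratic programs and approximate projections reaches exact Pareto criticality under ACQ, assumed only at the accumulation point (Theorem~\ref{thm:S1}). Under a local error bound, and in particular under LICQ, it needs no projections at all. With Lipschitz gradients and a compact level set it then has complexity $O(\varepsilon^{-2})$ (Theorem~\ref{thm:S1rate}).
\item A method based on exact projections needs no assumption on the closed set $\cN$. Its accumulation points satisfy a multiplier rule sharper than Mordukhovich's, which gives Bouligand criticality whenever the tangent cone is convex (Theorem~\ref{thm:S2}). Its complexity bound involves neither the dimension nor the geometry of $\cN$ (Theorem~\ref{thm:S2rate}).
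\item The remaining hypotheses are needed. ACQ cannot be weakened (Lemma~\ref{lem:ACQ}), and for every nonconvex cone there is a problem in which a descent direction stays hidden from subexponentially many projections (Theorem~\ref{thm:lower}). Thus the result of \cite{OW24} has no efficient counterpart for two objectives.
\end{itemize}

Section~\ref{sec:MO} collects the optimality conditions and recalls the theorem of \cite{GPD17}. Section~\ref{sec:descent} develops the two methods and then establishes their limits. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} contains conclusions and open questions.

\section{Multiobjective optimization}\label{sec:MO}
We study the problem
\begin{equation}\label{MOP}\tag{MOP}
\min_{x\in\R^n}F(x)\quad\text{s.t.}\quad H(x)=0,\quad G(x)\le 0
\end{equation}
with feasible set $\cN$, under one standing assumption.
\begin{itemize}
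\item[] \textbf{(A1):} $F:\R^n\to\R^m$, $G:\R^n\to\R^{m_G}$ and $H:\R^n\to\R^{m_H}$ are $C^1$.
\end{itemize}
We put $c:=(G,H,-H)$, so that $\cN=\{x:c(x)\le0\}$. Inequalities between vectors and the positive part $w_+$ are understood componentwise. We write $\one$ for the vector of ones, $\Delta:=\{\lambda\in\R^m:\lambda\ge0,\ \one^T\lambda=1\}$, and $\|\cdot\|$ for the Euclidean and the spectral norm. Cones contain $0$ and need not be convex.

A point $x\in\cN$ is \emph{locally Pareto optimal} if no feasible $y$ near $x$ satisfies $F(y)\le F(x)$ and $F(y)\neq F(x)$. The \emph{tangent cone} $T(x)$ is the closed cone of all limits of $(y_\nu-x)/\tau_\nu$ with $y_\nu\in\cN$ and $\tau_\nu\downarrow0$. It is contained in the \emph{linearized cone}
\[
L(x):=\{v\in\R^n:\nabla c_j(x)^Tv\le0\text{ whenever }c_j(x)=0\}.
\]
We say that \emph{ACQ holds at $x$} if $T(x)=L(x)$.

For a nonempty closed set $S$, let $P_S(z)$ be the set of points of $S$ nearest to $z$. The \emph{proximal normal cone} at $y\in S$ is
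\[
N^P_S(y):=\{\tau(z-y):\tau\ge0,\ y\in P_S(z)\}.
\]
The \emph{limiting normal cone} $N_S(y)$ consists of all limits of proximal normals at points of $S$ tending to $y$. We use the following facts, in which $C$ is a closed cone. The first follows by minimizing along each ray of $C$. For the others see \cite[Chapter 6, in particular Proposition 6.27]{RW98}.
\begin{itemize}
\item[(N1)] If $u\in P_C(z)$, then $(z-u)^Tu=0$ and $\|u\|=\max\{z^Tw:w\in C,\ \|w\|\le1\}$.
\item[(N2)] $N_C(0)$ is closed and contains $N_C^P(u)$ for all $u\in C$. If $C$ is convex, then $N_C(0)=\{\xi:\xi^Tv\le0\ \forall v\in C\}$.
\item[(N3)] $N_{T(x)}(0)\subseteq N_\cN(x)$ for all $x\in\cN$.
\end{itemize}

\begin{definition}
A point $x\in\cN$ is
\begin{enumerate}
\item \emph{Pareto critical} if no $v\in L(x)$ satisfies $DF(x)v<0$,
\item \emph{B-critical} (Bouligand) if no $v\in T(x)$ satisfies $DF(x)v<0$,
\item \emph{LM-critical} if $-DF(x)^T\lambda\in N_{T(x)}(0)$ for some $\lambda\in\Delta$,
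\item \emph{M-critical} (Mordukhovich) if $-DF(x)^T\lambda\in N_\cN(x)$ for some $\lambda\in\Delta$.
\end{enumerate}
\end{definition}

The first notion is that of \cite{GPD17}. By Motzkin's theorem of the alternative, it is equivalent to the KKT conditions
\begin{equation}\label{eq:KKT}
DF(x)^T\lambda+Dc(x)^T\mu=0,\quad \mu^Tc(x)=0\quad\text{for some }\lambda\in\Delta,\ \mu\ge0.
\end{equation}
The third is modeled on Gfrerer's linearized M-stationarity for scalar problems \cite{Gfr18}. Each of the four conditions implies the next, by $T(x)\subseteq L(x)$, Remark~\ref{rem:necessary} below and (N3). Local Pareto optima are B-critical, so the last three conditions are necessary without any constraint qualification.

The result we improve reads as follows.

\begin{theorem}[\cite{GPD17}]\label{thm:GPD}
Let $F$, $G$ and $H$ be $C^2$, let $0$ be a regular value of $H$, and let LICQ hold at every feasible point. Then every accumulation point $\bar x$ of \cite[Algorithm 3]{GPD17} with tolerance $\epsilon>0$ satisfies
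\begin{equation}\label{eq:GPD}
\nexists v\in\ker DH(\bar x):\quad DF(\bar x)v<0,\quad \nabla G_j(\bar x)^Tv<0\text{ whenever }G_j(\bar x)\ge-\epsilon .
\end{equation}
\end{theorem}

A Pareto critical point satisfies \eqref{eq:GPD} for every $\epsilon\ge0$. It is noted in \cite{GPD17} that one could drive $\epsilon$ to zero as in \cite{FS00}. This does not help with degenerate constraints: if the gradient of an active inequality vanishes, then \eqref{eq:GPD} holds for every $F$, even with $\epsilon=0$.

\section{Descent methods for degenerate constraints}\label{sec:descent}
Without regularity, the cones $T(x)$ and $L(x)$ at points near $\bar x$ may be very different from $T(\bar x)$. However, a step that is much longer than $\|x-\bar x\|$ behaves like a step from $\bar x$. Both methods exploit this by restarting from long steps in every iteration, and by using trial steps that remain meaningful as $x\to\bar x$.

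\subsection{Step lengths and limit points}
A tangent vector may be visible only along a sparse sequence of scales, which a geometric sequence of step lengths can miss. We therefore use
\[
t_q:=e^{-\sqrt q},\qquad q=0,1,2,\dots
\]
These numbers decrease from $1$ to $0$, with $t_{q+1}\ge t_q/e$ and $t_{q+1}/t_q\to1$.

\begin{lemma}\label{lem:grid}
If $x\in\cN$ and $v\in T(x)$, then $\liminf_{q\to\infty}\dist(x+t_qv,\cN)/t_q=0$.
\end{lemma}
\begin{proof}
There are $\tau_\nu\downarrow0$ with $\dist(x+\tau_\nu v,\cN)=o(\tau_\nu)$. Choose $q=q(\nu)$ with $t_{q+1}<\tau_\nu\le t_q$. Then $\dist(x+t_qv,\cN)\le o(\tau_\nu)+(t_q-t_{q+1})\|v\|=o(t_q)$.
\end{proof}

Both methods start from a point $x_0\in\cN$ and generate feasible points with $F(x_{l+1})<F(x_l)$. The sequence ends at $x_l$ if the method stops there or accepts none of its trial steps. A \emph{limit point} of the method is the last element of a finite sequence or an accumulation point of an infinite one. If an infinite sequence has an accumulation point, then monotonicity gives
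\begin{equation}\label{eq:decrease}
F(x_l)-F(x_{l+1})\to0 .
\end{equation}
For the complexity bounds we put
\[
\Omega:=\{x\in\cN:F(x)\le F(x_0)\},\qquad \Gamma:=F_1(x_0)-\inf_\Omega F_1 .
\]

\subsection{Strategy 1 -- Linearized constraints as penalties}
For $x\in\cN$ and $t>0$ consider the convex quadratic program
\begin{equation}\label{SP}\tag{SP}
\begin{aligned}
\alpha(x,t):=\min_{v,\beta,s}\quad&\beta+\tfrac12\|v\|^2+s/t\\
\text{s.t.}\quad&DF(x)v\le\beta\one,\\
&c(x)/t+Dc(x)v\le s\one,\quad s\ge0 .
\end{aligned}
\end{equation}
This is the subproblem of \cite{FS00} with a penalty term of the type used by Fletcher \cite{Fle87}. The penalty parameter is tied to the step length. We compare \eqref{SP} with
\[
\bar\alpha(x):=\min_{v\in L(x)}\Big(\max_i\nabla F_i(x)^Tv+\tfrac12\|v\|^2\Big),
\]
whose unique minimizer we denote by $\bar v(x)$. Clearly $\bar\alpha(x)<0$ iff $x$ is not Pareto critical.

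\begin{lemma}\label{lem:SP}
Let $x\in\cN$ and $t>0$.
\begin{enumerate}
\item \eqref{SP} has a unique solution, whose first component we call $v(x,t)$. We have $\alpha(x,t)\le0$ and $\|v(x,t)\|\le2\|DF(x)\|$, and $v(\cdot,t)$ and $\alpha(\cdot,t)$ are continuous on $\cN$.
\item With $D_t:=\Delta\times\{\mu\ge0:\|\mu\|_1\le1/t\}$,
\begin{equation}\label{eq:dual}
-\alpha(x,t)=\min_{(\lambda,\mu)\in D_t}\Big(\tfrac12\|DF(x)^T\lambda+Dc(x)^T\mu\|^2+\tfrac1t|\mu^Tc(x)|\Big).
\end{equation}
In particular, $x$ is Pareto critical if $\alpha(x,t)=0$.
\item If $t$ is small enough, depending on $x$, then $v(x,t)=\bar v(x)$ and $\alpha(x,t)=\bar\alpha(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Eliminating $\beta$ and $s$ leaves the minimization of
\[
\varphi(v):=\max_{(\lambda,\mu)\in D_t}\Big(\lambda^TDF(x)v+\mu^T\big(c(x)/t+Dc(x)v\big)+\tfrac12\|v\|^2\Big).
\]
This function is strongly convex, with $\varphi(0)=0$ and $\varphi(v)\ge\frac12\|v\|^2-\|DF(x)\|\|v\|$. This gives uniqueness and the two bounds. Continuity follows because $\varphi$ is jointly continuous in $(x,v)$ and its unique minimizer is locally bounded in $x$.

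Since $D_t$ is compact and convex, we may exchange the minimum and the maximum. Minimizing over $v$ and using $\mu^Tc(x)\le0$ gives \eqref{eq:dual}. If its value is zero, then \eqref{eq:KKT} holds.

By duality for the quadratic program defining $\bar\alpha(x)$, there are $\bar\lambda\in\Delta$ and $\bar\mu\ge0$ with $\bar\mu^Tc(x)=0$ and
$\bar\alpha(x)=-\frac12\|DF(x)^T\bar\lambda+Dc(x)^T\bar\mu\|^2$.
For small $t$ this pair lies in $D_t$, so $\alpha(x,t)\ge\bar\alpha(x)$. For small $t$ we also have $c(x)/t+Dc(x)\bar v(x)\le0$, so $\varphi(\bar v(x))=\bar\alpha(x)$. This proves the last claim.
\end{proof}

The point $x+tv(x,t)$ may be infeasible. As in \cite{WT04,GPD17}, we correct it before testing for descent. The correction need not be a retraction, or even continuous.

\begin{definition}
A map $R:\R^n\to\cN$ is \emph{admissible at} $x\in\cN$ if there is some $\kappa>0$ such that
\[
\|R(z)-z\|\le\kappa\dist(z,\cN)\quad\text{for all $z$ near $x$.}
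\]
The \emph{error bound} holds at $x$ if there is some $\gamma>0$ such that $\dist(z,\cN)\le\gamma\|c(z)_+\|$ for all $z$ near $x$.
\end{definition}

Any selection of $P_\cN$ is admissible everywhere. Under the error bound, which follows from MFCQ \cite{Rob76} and hence from LICQ, there is an explicit alternative. Let $g(z):=Dc(z)^Tc(z)_+$ and
\[
S(z):=z-\frac{\|c(z)_+\|^2}{\|g(z)\|^2}\,g(z),
\]
with $S(z):=z$ if $g(z)=0$. Put $R_0(z):=\lim_{k\to\infty}S^k(z)$ if this limit exists and is feasible, and $R_0(z):=x_0$ otherwise. The map $S$ is Polyak's step for the function $\|c(\cdot)_+\|$, and the next proof adapts its analysis in \cite{DDMP18}.

\begin{lemma}\label{lem:R0}
If the error bound holds at $x\in\cN$, then ACQ holds at $x$ and $R_0$ is admissible at $x$.
\end{lemma}
\begin{proof}
For $v\in L(x)$ we have $\|c(x+tv)_+\|=o(t)$, so the error bound gives $v\in T(x)$.

Choose $\rho>0$ and $M\ge1/\gamma$ such that, on the closed ball of radius $2\rho$ around $x$, the error bound holds, $\|Dc\|\le M$, and
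\[
\|c(y)-c(z)-Dc(z)(y-z)\|\le\|y-z\|/(4\gamma).
\]
Let $\|z-x\|\le\rho$ and $d:=\dist(z,\cN)>0$. Take $y\in P_\cN(z)$, which lies in that ball, and write $w:=c(z)_+$ and $g:=g(z)$. From $w^Tc(z)=\|w\|^2$, $w^Tc(y)\le0$ and $d\le\gamma\|w\|$ we get
\[
g^T(z-y)\ge w^T(c(z)-c(y))-\frac{\|w\|d}{4\gamma}\ge\frac34\|w\|^2 .
\]
Hence $g\ne0$ and $\|S(z)-z\|=\|w\|^2/\|g\|\le\frac43d$. Since $\|g\|\le M\|w\|$, we also get
\[
\|S(z)-y\|^2\le d^2-\frac{\|w\|^4}{2\|g\|^2}\le\theta^2d^2,\qquad\theta:=\Big(1-\frac1{2\gamma^2M^2}\Big)^{1/2}.
\]
Put $\kappa:=4/(3(1-\theta))$ and let $\|z-x\|\le\rho/(1+\kappa)$. By induction, the points $S^k(z)$ stay within distance $\rho$ of $x$, satisfy $\dist(S^k(z),\cN)\le\theta^kd$, and travel a total distance of at most $\kappa d$. They therefore converge to a feasible point, and $\|R_0(z)-z\|\le\kappa d$. For feasible $z$ we have $R_0(z)=z$.
\end{proof}

The resulting method is Algorithm~\ref{algo:S1}.

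\begin{algorithm}[ht]
\caption{(Strategy 1)}\label{algo:S1}
\begin{algorithmic}[1]
\Require $x_0\in\cN$, $\sigma\in(0,1)$, $R:\R^n\to\cN$.
\For{$l=0,1,\dots$}
\For{$q=0,1,\dots$}
\State Solve \eqref{SP} at $x_l$ with $t=t_q$. If $\alpha(x_l,t_q)=0$, stop.
\State Set $y=R(x_l+t_qv(x_l,t_q))$.
\State If $F(y)\le F(x_l)+\sigma t_q\alpha(x_l,t_q)\one$, set $x_{l+1}=y$ and go to the next $l$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:S1}
Let $\bar x$ be a limit point of Algorithm~\ref{algo:S1}. If ACQ holds at $\bar x$ and $R$ is admissible at $\bar x$, then $\bar x$ is Pareto critical.
\end{theorem}
\begin{proof}
Suppose that $\bar x$ is not Pareto critical, and write $\bar v:=\bar v(\bar x)$ and $\bar\alpha:=\bar\alpha(\bar x)<0$. Let $z_q:=\bar x+t_q\bar v$, and let $B_q$ be the closed ball around $z_q$ of radius $\kappa\dist(z_q,\cN)$. By ACQ we have $\bar v\in T(\bar x)$, so by Lemma~\ref{lem:grid} this radius is $o(t_q)$ along a subsequence. As $\nabla F_i(\bar x)^T\bar v\le\bar\alpha$, along that subsequence
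\[
\max_{y\in B_q}F_i(y)\le F_i(\bar x)+t_q\bar\alpha+o(t_q)\quad\text{for all }i.
\]
Using Lemma~\ref{lem:SP}.3, we can thus fix one index $q$ such that $v(\bar x,t_q)=\bar v$, $\alpha(\bar x,t_q)=\bar\alpha$, the admissibility inequality holds near $z_q$, and
\begin{equation}\label{eq:strict}
F(y)<F(\bar x)+\sigma t_q\alpha(\bar x,t_q)\one\quad\forall y\in B_q .
\end{equation}

Now let $x\to\bar x$ in $\cN$. Then $x+t_qv(x,t_q)\to z_q$ by Lemma~\ref{lem:SP}.1, so the distance from $R(x+t_qv(x,t_q))$ to $B_q$ tends to zero. Since $B_q$ is compact and \eqref{eq:strict} is strict, the test in Step 5 with index $q$ holds at all feasible $x$ in a neighborhood $U$ of $\bar x$.

By Lemma~\ref{lem:SP}.2, $\alpha(\bar x,t)<0$ for all $t>0$. After shrinking $U$, there is therefore some $\delta>0$ with $t_{q'}\alpha(x,t_{q'})\le-\delta$ for all $q'\le q$ and $x\in U\cap\cN$. Hence every iterate $x_l\in U$ has a successor, and $F(x_{l+1})\le F(x_l)-\sigma\delta\one$. So $\bar x$ is not the last iterate, and by \eqref{eq:decrease} it is not an accumulation point. This is a contradiction.
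\end{proof}

\begin{remark}
With $R=R_0$, Algorithm~\ref{algo:S1} uses only values and first derivatives of the data. By Lemma~\ref{lem:R0}, every limit point at which the error bound holds is Pareto critical. Under the assumptions of Theorem~\ref{thm:GPD}, this covers all limit points. Under (A1) alone, every limit point is a Fritz John point, because the Fritz John conditions hold automatically where MFCQ fails.
\end{remark}

Restarting at $q=0$ might seem expensive. Under the error bound and with Lipschitz gradients, it costs only a constant factor.

\begin{theorem}\label{thm:S1rate}
Let $DF$ and $Dc$ be locally Lipschitz and let $\Omega$ be compact. Suppose that at every point of $\Omega$ the error bound holds and $R$ is admissible. Then there is some $\bar q$ such that the inner loop of Algorithm~\ref{algo:S1} always ends with $q\le\bar q$. For every $\varepsilon>0$, all but at most $2\Gamma/(\sigma t_{\bar q}\varepsilon^2)$ iterates admit $\lambda\in\Delta$ and $\mu\ge0$ with
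\begin{equation}\label{eq:epsKKT}
\|DF(x_l)^T\lambda+Dc(x_l)^T\mu\|\le\varepsilon,\qquad|\mu^Tc(x_l)|\le\varepsilon^2,\qquad\|\mu\|_1\le1/t_{\bar q}.
\end{equation}
\end{theorem}
\begin{proof}
By compactness there are $\rho,\kappa,\gamma>0$ such that
\[
\|R(z)-z\|\le\kappa\dist(z,\cN)\le\gamma\|c(z)_+\|_\infty\quad\text{whenever }\dist(z,\Omega)\le\rho .
\]
Take a ball containing all points within distance $(1+\kappa)\rho$ of $\Omega$. On this ball, let $M$ bound $\|DF\|$ and let $\ell$ be a Lipschitz constant of all $\nabla F_i$ and $\nabla c_j$.

Let $x\in\Omega$ and $2Mt\le\rho$, let $(v,\beta,s)$ solve \eqref{SP}, and put $z:=x+tv$. Then $\|z-x\|\le\rho$ and $\|c(z)_+\|_\infty\le ts+\frac\ell2t^2\|v\|^2$. It follows that
\[
F_i(R(z))\le F_i(z)+M\gamma\|c(z)_+\|_\infty
\le F_i(x)+t\Big(\beta+M\gamma s+\frac{\ell t}2(1+M\gamma)\|v\|^2\Big).
\]
If also $M\gamma t\le1$ and $\ell t(1+M\gamma)\le1$, the right-hand side is at most $F_i(x)+t\alpha(x,t)$, and the test in Step 5 holds. Choose $\bar q$ such that $t_{\bar q}$ meets these three restrictions on $t$.

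If $x_l$ admits no multipliers with \eqref{eq:epsKKT}, then \eqref{eq:dual} gives $\alpha(x_l,t_q)<-\varepsilon^2/2$ for all $q\le\bar q$. The next step then decreases $F_1$ by at least $\sigma t_{\bar q}\varepsilon^2/2$. The total decrease is at most $\Gamma$.
\end{proof}

The order $\varepsilon^{-2}$ is the best dimension-independent order already for unconstrained scalar problems with Lipschitz gradient \cite{CDHS20}.

\subsection{Strategy 2 -- Projections instead of linearizations}
Where ACQ fails, the derivatives of $G$ and $H$ do not describe the tangent cone. The second strategy does not use them. In this subsection, $\cN$ is an arbitrary nonempty closed set onto which we can project.

Given a closed set $K\ni0$ and a matrix $A\in\R^{m\times n}$, we look for $u\in K$ with $Au<0$. Put $\Lambda:=1+2\|A\|^2$ and $r(u):=(Au+\one)_+$, and iterate
\begin{equation}\label{eq:inner}
u_0:=0,\qquad u_{j+1}\in P_K\big(u_j-\Lambda^{-1}A^Tr(u_j)\big).
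\end{equation}
This is Byrne's iteration for split feasibility problems \cite{Byr02}, applied to a set that need not be convex. It produces either a descent direction or an approximate multiplier.

\begin{lemma}\label{lem:inner}
Let $u_0,\dots,u_J$ satisfy \eqref{eq:inner}, where $J\ge1$.
\begin{enumerate}
\item $\|r(u_j)\|$ is nonincreasing, $\sum_{j<J}\|u_{j+1}-u_j\|^2\le2m/\Lambda$, and $\|u_j\|^2\le2mj$.
\item If $\max_i(Au_j)_i\ge-\frac12$ for all $j<J$, then there are $\lambda\in\Delta$ and $j\le J$ with
\[
\dist\big(-A^T\lambda,N_K^P(u_j)\big)\le\sqrt{8m\Lambda/J}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\psi:=\frac12\|r\|^2$ has the gradient $A^Tr$, which is Lipschitz with constant $\|A\|^2\le\Lambda/2$. Put $d_j:=u_{j+1}-u_j$. Comparing $u_{j+1}$ with $u_j\in K$ in the definition of the projection gives $\nabla\psi(u_j)^Td_j\le-\frac\Lambda2\|d_j\|^2$. Hence
\[
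\psi(u_{j+1})\le\psi(u_j)-\tfrac\Lambda4\|d_j\|^2 .
\]
The first part follows from $\psi(0)=m/2$, $\psi\ge0$, $\Lambda\ge1$ and the Cauchy--Schwarz inequality.

For the second part, choose $j<J$ with $\|d_j\|^2\le2m/(\Lambda J)$. By \eqref{eq:inner},
\[
-A^Tr(u_j)-\Lambda d_j\in N_K^P(u_{j+1}).
\]
By assumption $\|r(u_j)\|_1\ge\frac12$. With $\lambda:=r(u_j)/\|r(u_j)\|_1$, the distance from $-A^T\lambda$ to the cone $N_K^P(u_{j+1})$ is therefore at most $2\Lambda\|d_j\|\le\sqrt{8m\Lambda/J}$.
\end{proof}

\begin{remark}\label{rem:necessary}
If $x$ is B-critical, the second part applies with $K=T(x)$, $A=DF(x)$ and every $J$. By (N2) and the compactness of $\Delta$, the point $x$ is then LM-critical.
\end{remark}

We would like to run \eqref{eq:inner} on the tangent cone at the unknown limit point. A single rescaled copy of $\cN$ may show only part of this cone, so we use the unions
\[
K_{h,k}(x):=\bigcup_{q=h}^k\frac{\cN-x}{t_q},\qquad0\le h\le k .
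\]
A projection onto $K_{h,k}(x)$ is the best of $k-h+1$ rescaled projections onto $\cN$. This leads to Algorithm~\ref{algo:S2}. We call Steps 3--7 the \emph{trial $(h,k)$}, and we say that it \emph{fails} if it does not produce $x_{l+1}$.

\begin{algorithm}[ht]
\caption{(Strategy 2)}\label{algo:S2}
\begin{algorithmic}[1]
\Require $x_0\in\cN$.
\For{$l=0,1,\dots$}
\For{$k=0,1,\dots$ and, for each $k$, $h=0,\dots,k$}
\State Run \eqref{eq:inner} with $A=DF(x_l)$, $K=K_{h,k}(x_l)$ until $Au_j\le-\frac12\one$ or $j=\lceil1/t_k\rceil$.
\If{$Au_j\le-\frac12\one$}
\State Choose $t\in\{t_h,\dots,t_k\}$ with $y=x_l+tu_j\in\cN$.
\State If $F(y)\le F(x_l)-\frac t4\one$, set $x_{l+1}=y$ and go to the next $l$.
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The next lemma shows that suitably chosen failed trials converge to a run on the tangent cone.

\begin{lemma}\label{lem:blowup}
Let $\bar x$ be a limit point of Algorithm~\ref{algo:S2} and let $J\ge1$. Then there are $u_0,\dots,u_J$ that satisfy \eqref{eq:inner} with $K=T(\bar x)$ and $A=DF(\bar x)$, and for which $\max_i(Au_j)_i\ge-\frac12$ for all $j\le J$.
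\end{lemma}
\begin{proof}
Write $T:=T(\bar x)$. A successful trial $(h,k')$ with $k'\le k$ decreases every objective by at least $t_k/4$. If the sequence is infinite, \eqref{eq:decrease} thus shows that for fixed $k$ all these trials fail at all sufficiently late iterates. If it is finite, all trials fail at $\bar x$ itself.

Let $(w_a)_{a\ge1}$ be a dense sequence in $T$. For each $\nu\ge1$, Lemma~\ref{lem:grid} provides $k_\nu\ge\nu$ with
\[
\dist\big(w_a,K_{\nu,k_\nu}(\bar x)\big)\le1/\nu\quad\text{for }a=1,\dots,\nu .
\]
Having fixed $k_\nu$, choose an iterate $x^\nu$ at which the trial $(\nu,k_\nu)$ fails and for which $\|x^\nu-\bar x\|\le t_{k_\nu}/\nu$. Then $K^\nu:=K_{\nu,k_\nu}(x^\nu)$ is within Hausdorff distance $1/\nu$ of $K_{\nu,k_\nu}(\bar x)$. This has two consequences.
\begin{itemize}
\item[(a)] $\dist(w,K^\nu)\to0$ for every $w\in T$, by the density of $(w_a)_a$.
\item[(b)] Every accumulation point of a sequence $u^\nu\in K^\nu$ lies in $T$. Indeed, $u^\nu$ is within $1/\nu$ of a point $(y_\nu-\bar x)/\tau_\nu$ with $y_\nu\in\cN$ and $0<\tau_\nu\le t_\nu$.
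\end{itemize}

Let $u_0^\nu,u_1^\nu,\dots$ be the points computed in the failed trial at $x^\nu$. For large $\nu$ we have $\lceil1/t_{k_\nu}\rceil\ge J$, and the continuity of $DF$ gives
\[
F(x^\nu+tu)\le F(x^\nu)+tDF(x^\nu)u+\tfrac t4\one\quad\text{for all }0<t\le t_\nu,\ \|u\|^2\le2mJ .
\]
By Lemma~\ref{lem:inner}.1, this applies to $u=u_j^\nu$ for $j\le J$. If one of these points satisfied $DF(x^\nu)u_j^\nu\le-\frac12\one$, the trial would succeed. Hence at least $J$ steps are performed, and
\begin{equation}\label{eq:nodescent}
\max_i\big(DF(x^\nu)u_j^\nu\big)_i>-\tfrac12\quad\forall j\le J .
\end{equation}

Pass to a subsequence along which $u_j^\nu\to u_j$ for all $j\le J$. By (b) we have $u_j\in T$. Let $z_j^\nu$ be the point that is projected to obtain $u^\nu_{j+1}$. Then $z_j^\nu\to z_j:=u_j-\Lambda^{-1}A^Tr(u_j)$. By (a), every $w\in T$ is the limit of points $w^\nu\in K^\nu$, and $\|z_j^\nu-u_{j+1}^\nu\|\le\|z_j^\nu-w^\nu\|$. In the limit, $\|z_j-u_{j+1}\|\le\|z_j-w\|$, so $u_{j+1}\in P_T(z_j)$. Taking the limit in \eqref{eq:nodescent} finishes the proof.
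\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:S2}
Let $F$ be $C^1$, let $\cN$ be closed, and let $\bar x$ be a limit point of Algorithm~\ref{algo:S2}.
\begin{enumerate}
\item $\bar x$ is LM-critical.
\item If $T(\bar x)$ is convex or $m=1$, then $\bar x$ is B-critical.
\item If $\cN$ is the feasible set of \eqref{MOP} and ACQ holds at $\bar x$, then $\bar x$ is Pareto critical.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $T:=T(\bar x)$ and $A:=DF(\bar x)$. For every $J$, Lemma~\ref{lem:blowup}, Lemma~\ref{lem:inner}.2 and (N2) give some $\lambda^J\in\Delta$ with
\[
\dist\big(-A^T\lambda^J,N_T(0)\big)\le\sqrt{8m\Lambda/J}.
\]
An accumulation point $\lambda$ of $(\lambda^J)_J$ satisfies $-A^T\lambda\in N_T(0)$. This proves the first claim.

If $T$ is convex, then (N2) gives $\lambda^TAv\ge0$ for all $v\in T$, so $\bar x$ is B-critical. Under ACQ, $T=L(\bar x)$ is convex, and the third claim follows.

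Finally, let $m=1$ and suppose that $\bar x$ is not B-critical. Then
\[
\eta:=\max\{-Aw/\Lambda:w\in T,\ \|w\|\le1\}>0 .
\]
Take $u_0,\dots,u_J$ from Lemma~\ref{lem:blowup}. By (N1), $\|u_1\|=\eta$ and $Au_1=-\Lambda\eta^2$. Since $r(u_j)=1+Au_j\ge\frac12$ is nonincreasing, $Au_{j+1}\le-\Lambda\eta^2$ for all $j<J$. Using (N1) again,
\[
(u_{j+1}-u_j)^Tu_{j+1}=-\Lambda^{-1}r(u_j)\,Au_{j+1}\ge\eta^2/2 .
\]
As $\|u_{j+1}\|^2\le2(j+1)$, we obtain $\|u_{j+1}-u_j\|^2\ge\eta^4/(8(j+1))$. For large $J$ this contradicts the bound on the sum in Lemma~\ref{lem:inner}.1.
\end{proof}

For $m=1$, this is the conclusion that \cite{OW24} obtains for projected gradient descent.

For a quantitative statement, call $x\in\cN$ \emph{$\varepsilon$-critical} if there are $y\in\cN$ and $\lambda\in\Delta$ with
\[
\|y-x\|\le\varepsilon\quad\text{and}\quad\dist\big(-DF(y)^T\lambda,N_\cN^P(y)\big)\le\varepsilon .
\]
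This is an approximate form of M-criticality.

\begin{theorem}\label{thm:S2rate}
Let all $\nabla F_i$ be Lipschitz with constant $\ell\ge1$, let $\Gamma<\infty$, and let $1+2\|DF\|^2\le\bar\Lambda$ on $\Omega$. For $\varepsilon\in(0,1]$ put $\tau:=\varepsilon^2/(81m^2\bar\Lambda\ell)$. Then at most $4e\Gamma/\tau$ iterates of Algorithm~\ref{algo:S2} are not $\varepsilon$-critical. Each of the corresponding iterations uses one Jacobian, $O(\log^4(1/\tau))$ values of $F$ and $O(\tau^{-1}\log^6(1/\tau))$ projections onto $\cN$, with absolute implied constants.
\end{theorem}
\begin{proof}
Let $k$ be the first index with $t:=t_k\le\tau$. Then $t\ge\tau/e$ and $k\le1+\log^2(1/\tau)$. Put $J:=\lfloor1/(4m\ell t)\rfloor$, so that $1/(8m\ell t)\le J\le\lceil1/t\rceil$.

Suppose that the trial $(k,k)$ fails at an iterate $x$. For $j\le J$ we have $\|u_j\|^2\le2mJ\le1/(2\ell t)$, and hence
\[
F(x+tu_j)\le F(x)+tDF(x)u_j+\tfrac t4\one .
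\]
So none of these points satisfies $DF(x)u_j\le-\frac12\one$. Lemma~\ref{lem:inner}.2 with $K=(\cN-x)/t$ gives $\lambda\in\Delta$ and $y=x+tu_j\in\cN$ with
\[
\dist\big(-DF(x)^T\lambda,N_\cN^P(y)\big)\le8m\sqrt{\bar\Lambda\ell t},\qquad\ell\|y-x\|\le\sqrt{\ell t}.
\]
Replacing $DF(x)$ by $DF(y)$ changes the distance by at most $\ell\|y-x\|$. Since $9m\sqrt{\bar\Lambda\ell t}\le\varepsilon$, the point $x$ is $\varepsilon$-critical.

At an iterate that is not $\varepsilon$-critical, some trial $(h,k')$ with $k'\le k$ therefore succeeds, and $F_1$ decreases by at least $t/4\ge\tau/(4e)$. There are at most $(k+1)^2$ such trials. Each needs at most one new value of $F$ and $(k+1)\lceil1/t\rceil$ projections.
\end{proof}

\subsection{Limits of descent methods}
It remains to ask whether ACQ and the convexity of the tangent cone are needed. Both answers rest on the following construction.

\begin{lemma}\label{lem:sep}
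Let $C\subseteq\R^d$ be a closed cone and $v\notin C$. Then there is some $A\in\R^{d\times d}$ with $Av<0$ and $\{w\in C:Aw\le0\}=\{0\}$.
\end{lemma}
\begin{proof}
Let $\|v\|=1$. Choose $b_1,\dots,b_d$ that span $v^\perp$ and sum to zero, and let $A_\rho$ have the rows $(\rho b_i-v)^T$. Then $A_\rho v=-\one$. Suppose that for arbitrarily large $\rho$ there is a unit vector $w_\rho\in C$ with $A_\rho w_\rho\le0$. Then $b_i^Tw_\rho\le1/\rho$, and summing the rows gives $v^Tw_\rho\ge0$. An accumulation point $w\in C$ is a unit vector with $v^Tw\ge0$ and $b_i^Tw\le0$ for all $i$. As the $b_i$ sum to zero, $b_i^Tw=0$ for all $i$. Hence $w=v$, a contradiction.
\end{proof}

The next statement belongs to the theory of weakest constraint qualifications \cite{HR20,SV22}. We include a proof of the form needed here.

\begin{lemma}\label{lem:ACQ}
If ACQ fails at $x\in\cN$, then there are $n$ strongly convex quadratic objectives such that $x$ is not Pareto critical, although $x$ is the only feasible point $y$ with $F(y)\le F(x)$.
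\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:sep} to $T(x)$ and some $v\in L(x)\setminus T(x)$. There is some $\rho>0$ such that no $y\in\cN$ with $0<\|y-x\|\le\rho$ satisfies $A(y-x)\le0$, since otherwise a unit vector $w\in T(x)$ would satisfy $Aw\le0$. Put
\[
F(y):=A(y-x)+\rho^{-1}\|A\|\,\|y-x\|^2\,\one .
\]
Then $DF(x)v<0$. If $y\in\cN$ and $F(y)\le0$, then $A(y-x)\le0$ and $\|y-x\|\le\rho$, so $y=x$.
\end{proof}

No feasible descent method can leave such a point. Together with Theorem~\ref{thm:S2}, this shows that ACQ is exactly the condition on the constraints under which Pareto criticality can be guaranteed for all $m$ and all $F$.

For B-criticality the obstacle is computational. Consider linear objectives $F(x)=Ax$ on a closed cone $\cN$ containing a unit vector $u$ with $Au\le-\delta\one$. The task is to find a feasible point with $F<F(0)$. If $m=1$, one projection suffices by (N1). If $\cN$ is convex, then (N2) gives $\dist(-A^T\lambda,N_\cN(0))\ge\delta$ for all $\lambda\in\Delta$. By Lemma~\ref{lem:inner}.2, iteration \eqref{eq:inner} then succeeds within $8m\Lambda/\delta^2+1$ projections, in any dimension. The next theorem shows that no such bound holds in general. It uses the classical idea of hiding a random direction from an oracle \cite{NY83}.

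\begin{theorem}\label{thm:lower}
For every closed nonconvex cone $C\subseteq\R^d$ there are $A\in\R^{d\times d}$ and $\delta>0$ with the following property. For $n>d$, let $F(z,w):=Az$ on $\R^d\times\R^{n-d}$ and $\cN_0:=C\times\R^{n-d}$. Then there are sets $\cN_\omega$, indexed by the unit vectors $\omega\in\R^{n-d}$ and each consisting of $\cN_0$ and one ray, such that:
\begin{enumerate}
\item The origin is B-critical on $\cN_0$, but the unit vector $u$ of each added ray satisfies $DF(0)u\le-\delta\one$.
\item Let $\omega$ be uniformly distributed. Consider any deterministic or randomized method that learns about $\omega$ only through at most $Q$ evaluations of $P_{\cN_\omega}$. It returns a point $y\in\cN_\omega$ with $F(y)<F(0)$ with probability at most $(Q+1)e^{-(n-d)/4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $v\in\conv C\setminus C$ and write $v=\sum_av_a$ with finitely many $v_a\in C$. Take $A$ from Lemma~\ref{lem:sep} and put
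\[
M:=\sqrt2\sum_a\|v_a\|,\qquad u_\omega:=(v,M\omega),\qquad\cN_\omega:=\cN_0\cup\{\tau u_\omega:\tau\ge0\}.
\]
No point of $\cN_0$ satisfies $F<0$. Since $Av<0$ and $\|u_\omega\|$ depends on neither $n$ nor $\omega$, the first claim follows.

Call $x=(z,w)$ \emph{blind} if $\omega^Tw\le\|w\|/\sqrt2$. We show that $P_{\cN_\omega}(x)=P_{\cN_0}(x)$ at blind points. Let $p:=\max\{z^Tz':z'\in C,\ \|z'\|\le1\}$. By (N1), $\dist(x,\cN_0)^2=\|z\|^2-p^2$. Moreover,
\[
x^Tu_\omega=\sum_az^Tv_a+M\omega^Tw\le\frac M{\sqrt2}\big(p+\|w\|\big)\le M\sqrt{p^2+\|w\|^2}.
\]
If $x^Tu_\omega\le0$, the point of the ray nearest to $x$ is the origin, which lies in $\cN_0$. Otherwise, since $\|u_\omega\|>M$, the squared distance from $x$ to the ray is
\[
\|x\|^2-\frac{(x^Tu_\omega)^2}{\|u_\omega\|^2}>\|x\|^2-p^2-\|w\|^2=\dist(x,\cN_0)^2 .
\]
In both cases the ray does not affect the projection.

For a unit vector $b\in\R^{n-d}$ and $0\le s<1$, the cap $\{\omega:\omega^Tb\ge s\}$ has measure at most $e^{-(n-d)s^2/2}$ \cite[Lemma 2.2]{Bal97}. So a fixed point is blind except with probability at most $e^{-(n-d)/4}$.

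Fix the random choices of the method and answer its queries with $P_{\cN_0}$. This determines at most $Q$ queries and one output, all independent of $\omega$. Except with probability at most $(Q+1)e^{-(n-d)/4}$, all of them are blind. In that case the run on $\cN_\omega$ is the same and has a blind output. But the points of $\cN_\omega$ with $F<0$ are the nonzero points of the ray, and none of them is blind. Averaging over the random choices completes the proof.
\end{proof}

For $C=\{z\in\R^2:z_1z_2=0\}$, the theorem concerns two linear objectives on the union of two hyperplanes and a ray. In particular, a global min-max subproblem over $\cN$, as used for sparse sets in \cite{LM23}, cannot in general be solved with polynomially many projections.

\section{An example}\label{sec:example}
The following problem separates the optimality conditions discussed above. All iterates can be computed by hand.

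\begin{example}
On $\R^2$, let
\[
F(a,b):=\frac12\begin{pmatrix}(a+1)^2+(b+1)^2\\(a-1)^2+(b+1)^2\end{pmatrix},\qquad G(a,b):=a^4-b^2 .
\]
The feasible set $\{|b|\ge a^2\}$ consists of two regions that touch at the origin. The Pareto set is the segment $[-1,1]\times\{-1\}$.
\end{example}

At the origin, every direction with nonzero second component is feasible for small steps. Hence $T(0)=L(0)=\R^2$, and ACQ holds. The error bound fails, since $(a,0)$ has distance of order $a^2$ from $\cN$, while $G(a,0)=a^4$.

The origin is M-critical, because $-DF(0)^T(\frac12,\frac12)^T=(0,-1)^T$ is the limit of the proximal normals $(2a,-1)^T$ at $(a,a^2)$. It is not LM-critical, because $N_{T(0)}(0)=\{0\}$. The first conclusion of Theorem~\ref{thm:S2} is thus strictly stronger than M-criticality. Condition \eqref{eq:GPD} holds at all points $(0,b)$ with $0\le b\le\sqrt\epsilon$, although $(0,-1)^T$ is a feasible descent direction at each of them.

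Now run Algorithm~\ref{algo:S1} from $(0,1)$, with any $R$ that fixes feasible points. At $(0,b)$ with $0\le b\le1$ and $t=1$, symmetry gives $v=(0,v_2)$, where $v_2$ minimizes
\[
(1+b)v_2+\tfrac12v_2^2+(-b^2-2bv_2)_+ .
\]
Thus $v_2=-b/2$ for $b\ge\frac23$, and $v_2=b-1$ otherwise. The trial point is feasible. It is accepted because both objectives change by $\beta+\frac12\|v\|^2\le\alpha(x,1)$. The iterates are
\[
(0,1),\quad(0,\tfrac12),\quad(0,0),\quad(0,-1),
\]
and the method stops at a Pareto optimum. If the linearized constraint is instead imposed exactly, by fixing $s=0$ in \eqref{SP}, then $v_2=-b/2$ in every step. The iterates $(0,2^{-l})$ converge to the origin, which is not Pareto critical. The relaxation in \eqref{SP} is therefore needed for Theorem~\ref{thm:S1}.

\section{Conclusion and future work}\label{sec:conclusion}
\subsection{Conclusion}
Theorem~\ref{thm:GPD} assumes $C^2$ data and LICQ on the whole feasible set, and it yields a condition that depends on a tolerance. By replacing the active set strategies, we obtain exact Pareto criticality for $C^1$ data under ACQ at the limit point, and this qualification is the weakest that works for all numbers of objectives. With no qualification at all, Strategy 2 reaches LM-critical points on any closed set. These points are B-critical when the tangent cone is convex, and removing this last restriction would take exponentially many projections.

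\subsection{Future work}
Several questions remain.
\begin{itemize}
\item Where ACQ holds but the error bound fails, we assume that an admissible map, such as a projection, is available. It would be useful to find classes of constraints for which such a map is cheap to evaluate.
\item Theorem~\ref{thm:S2rate} uses $O(\varepsilon^{-2})$ Jacobians but, up to logarithms, $O(\varepsilon^{-4})$ projections. We do not know whether the second exponent is optimal.
\item We have not tested the methods numerically. In both, the next iterate depends only on the current one, so they could be combined with the set-oriented globalization suggested in \cite{GPD17}.
\end{itemize}

\end{document}
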